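# Bandit Pareto Set Identification with Few Distinct Arms in a Multi-Output Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-output linear bandit with $h$ features, the cost of Pareto Set Identification (PSI) is governed by the gaps of $h$ arms (Kone et al., 2025a). We ask whether it is then enough to *try* about $h$ arms. A learner limited to $n=h+s$ distinct arms must choose many of them before it knows which ones matter. For $s\le h$, we show that this multiplies the gap-based complexity by $\Theta(h^2/(s+1)^2)$ in the worst case. This holds at fixed confidence and, up to the usual logarithm, at fixed budget. For the characteristic time we find the exact factor: $(1-\sqrt{h/(n+1)})^{-2}$ is always attainable, and it is asymptotically unimprovable once $s\gg h^{2/3}$. Finally, the number of objectives matters. With polynomially many arms, $O(h\log h/\varepsilon)$ distinct arms reduce the factor to $1+\varepsilon$ for up to three objectives, whereas four objectives can require order $h/\varepsilon^2$.

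## 1 INTRODUCTION

In a pure exploration problem, an agent samples $K$ unknown distributions, called arms, to answer a question about their means. When the means lie in $\mathbb R^d$, a basic question is which arms are dominated by no other. This is Pareto set identification (Auer et al., 2016).

Kone et al. (2025a) study it when the means depend linearly on known features in $\mathbb R^h$. Their algorithm, GEGE, has a sample complexity that involves only the $h$ smallest gaps. However, it does not limit how many different arms it tries. It solves a new G-optimal design in every round, and one such design can already need order $h^2$ arms.

This count matters in the motivating applications, vaccine trials and hardware design. A formulation must be manufactured, or a chip built, before its first measurement, and further measurements are comparatively cheap. We therefore ask: *if the difficulty depends on $h$ arms, what does it cost to pull only $h+s$ different arms?*

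**Related work.** Gap-based guarantees for unstructured PSI are due to Auer et al. (2016) at fixed confidence and Kone et al. (2024) at fixed budget. Bounds involving $h$ gaps were obtained for $d=1$ by Tao et al. (2018) and Yang and Tan (2022). For PSI they appear in Kone et al. (2025a) and in the revised work of Kim et al. (2023), whose analysis, like ours, treats the last few active arms separately. Asymptotically optimal sampling, following Garivier and Kaufmann (2016), is studied by crepon et al. (2024) and Kone et al. (2025b). To our knowledge, the trade-off between samples and the total number of distinct arms has not been determined, even for $d=1$.

The closest results concern *static* designs. Building on Batson et al. (2012), Lau et al. (2024) round any given design to $n$ points and lose a factor $(1-\sqrt{(h-1)/n})^{-2}$. A loss of $1+\Omega(\sqrt{h/n})$ is known to be necessary (Nikolov et al., 2022). Kolla et al. (2010) add a few vectors to a fixed base, and Jambulapati and Sidford (2021) obtain sparsifiers with $h+s$ vectors and loss $O(h^2/s^2)$. For uniform estimation from few points, see Madan et al. (2019), Bhaskara et al. (2023) and Neumayer and Ullrich (2026). In these problems the target is known in advance. A bandit learner discovers its target design only after spending $h$ of its $n$ arms.

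**Contributions.** We give fixed-budget and fixed-confidence algorithms that use $h+s$ arms, with matching lower bounds (Theorems 1–3). In particular, $2h$ arms suffice for the guarantees of GEGE. We then determine the exact worst-case loss in characteristic time (Theorems 4 and 5). The key fact is that about $\sqrt{hn}$ of the $n$ arms can be chosen blindly at almost no cost. Lastly, we separate three objectives from four (Theorem 6).

## 2 SETTING

There are $K\ge2$ arms, whose known features $x_1,\dots,x_K$ span $\mathbb R^h$. Arm $i$ has mean $\mu_i=\Theta^\top x_i$, where $\Theta\in\mathbb R^{h\times d}$ is unknown and has columns $\theta_1,\dots,\theta_d$. A pull returns the mean plus noise. The noise vectors are i.i.d. and centered, with $\sigma$-subgaussian coordinates. *Gaussian noise* means $\mathcal N(0,\sigma^2I_d)$.

Arm $j$ *dominates* $i$ if $\mu_j\ge\mu_i$ coordinatewise and $\mu_j\neq\mu_i$. It does so *strictly* if all the inequalities are strict. The Pareto set $S(\Theta)$ consists of the undominated arms. An algorithm stops after $\tau$ pulls and outputs $\widehat S$. It has budget $T$ if $\tau\le T$. It is $\delta$-correct if $\mathbb P_\Theta(\tau<\infty,\ \widehat S\ne S(\Theta))\le\delta$ for every $\Theta$.

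**Definition 1.** An algorithm *uses at most $n$ arms* if every run pulls at most $n$ distinct arms. We write $n=h+s$.

We assume $s\geq0$. Indeed, if $u\ne0$ is orthogonal to the pulled arms, the matrices $\Theta\pm Lu\mathbf 1^\top$ generate the same observations, and their Pareto sets are disjoint for large $L$.

**Notation.** A *design* is a probability vector on $[K]$. For $w\in\mathbb R_+^K$, let $V^w=\sum_iw_ix_ix_i^\top$. For a multiset $B$ of arms, let $V_B=\sum_{i\in B}x_ix_i^\top$. For a vector or matrix $U$, let $\|U\|_V^2=\operatorname{tr}(U^\top VU)$. We write $\vee$ for maximum and $\wedge$ for minimum.

### 2.1 Complexity Measures

Let $\mathrm m(i,j)=\min_c[\mu_j(c)-\mu_i(c)]$ and $\mathrm M(i,j)=-\mathrm m(i,j)$, and put
$$\Delta_i^\star=\max_{j\ne i}\mathrm m(i,j),\qquad \delta_i^\star=\min_{j\ne i}\big[\mathrm M(i,j)\wedge\big(\mathrm M(j,i)_++(\Delta_j^\star)_+\big)\big].$$
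The gap $\Delta_i$ equals $\delta_i^\star$ for Pareto arms and $\Delta_i^\star$ for the others. Since $\Delta_i^\star+\delta_i^\star\le0$, we always have $\Delta_i=\Delta_i^\star\vee\delta_i^\star$. An *instance* is assumed to have positive gaps, sorted as $\Delta_{(1)}\le\dots\le\Delta_{(K)}$. The guarantees of GEGE are expressed through
$$H_{1,\rm lin}=\sum_{i\le h}\Delta_{(i)}^{-2},\qquad H_{2,\rm lin}=\max_{i\le h}\,i\,\Delta_{(i)}^{-2}.$$

Call $\Lambda$ an *alternative* if $S(\Lambda)\ne S(\Theta)$, and define
$$\rho(V,\Theta)=\inf_{\Lambda\text{ alternative}}\|\Lambda-\Theta\|_V,\qquad T^\star(\Theta)=\frac{2\sigma^2}{\sup_{w\text{ design}}\rho(V^w,\Theta)^2}.$$
Under Gaussian noise, the characteristic time $T^\star$ is the optimal limit of $\mathbb E[\tau]/\log(1/\delta)$ when the number of arms used is unrestricted.

### 2.2 Pilot Sets and Sparse Designs

A *pilot of size* $b\ge h$ is a multiset $B$ of $b$ arms such that $V_B\succ0$ and no replacement of one element increases $\det V_B$. It depends on the features only.

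**Lemma 1** (Madan et al., 2019; Bhaskara et al., 2023). *A pilot of size $b$ satisfies $\|x_i\|^2_{V_B^{-1}}\le\gamma:=h/(b-h+1)$ for all $i$.*

Our first result says that one pilot can be completed into a good substitute for every design. Define
$$\kappa(h,n)=\Big(1-\sqrt{\tfrac h{n+1}}\Big)^{-2}.$$

**Proposition 1.** *Let $B$ be a pilot of size $\lfloor\sqrt{h(n+1)}\rfloor$. For every design $w$ there is a design $v$ such that $B\cup\operatorname{supp}v$ has at most $n$ distinct arms and $V^v\succeq V^w/\kappa(h,n)$.*

This is essentially the factor of Lau et al. (2024), although most of the support is fixed in advance when $s\ll h$.

## 3 ALGORITHMS FOR LINEAR PSI WITH FEW ARMS

### 3.1 Gap Estimation

In Sections 3.1–3.3 we take $0\le s\le h$ and $k=\lfloor s/2\rfloor$, and we fix a pilot $B$ of size $b=h+k$. Put $g=b\gamma=h(h+k)/(k+1)$. Then
$$\frac g{k+1}\le\frac{6h^2}{(s+1)^2}.\tag{1}$$

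The algorithms maintain an estimate $\widehat\mu_i$ for every arm and a shrinking set of *active* arms, initially $[K]$. A round of length $t$ re-estimates the active arms from fresh samples, in one of two ways.

- A *pilot round* pulls each element of $B$ exactly $t$ times and uses least squares.
- A *direct round* pulls each active arm $t$ times and uses sample means.

Each coordinate of the error is subgaussian, with variance proxy at most $\sigma^2\gamma/t$ in a pilot round and $\sigma^2/t$ in a direct round.

An arm that leaves the active set is *frozen*: its estimate never changes again. After each round, the empirical gaps $\widehat\Delta_i$ are the gaps of the full list $\widehat\mu_1,\dots,\widehat\mu_K$. The final output is the Pareto set of this list. Direct rounds occur only when at most $k$ arms are active, so at most $b+k\le n$ arms are used.

### 3.2 Fixed-budget algorithm

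Let $R=\lceil\log_2(k+1)\rceil$ and $n_r=\lfloor k/2^{r-1}\rfloor$, so that $n_{R+1}=0$. The direct rounds follow the halving schedule of Karnin et al. (2013).

> **Algorithm 1.** For $r=0,\dots,R$:
> 1. If $r=0$, run a pilot round of length $\lfloor T/(2b)\rfloor$. Otherwise run a direct round of length $\lfloor T/(2Rn_r)\rfloor$.
> 2. Keep the $n_{r+1}$ active arms with the smallest empirical gaps and freeze the others.

**Theorem 1.** *For $T\ge2(b\vee Rk)$, Algorithm 1 errs with probability at most*
$$6dK\exp\Big(-\frac T{9216\,\sigma^2H_2^{(s)}}\Big),\qquad H_2^{(s)}=\frac g{\Delta_{(k+1)}^2}\ \vee\ R\max_{i\le k}\frac i{\Delta_{(i)}^2}.$$

By (1), $H_2^{(s)}\le\big(6h^2/(s+1)^2\vee\lceil\log_2h\rceil\big)H_{2,\rm lin}$. For $s=h$ this gives the exponent of GEGE, up to a constant.

### 3.3 Fixed-confidence algorithm

> **Algorithm 2.** For $r=1,2,\dots$, while some arm is active:
> 1. Set $\varepsilon_r=2^{-r}$ and $t_r=128\sigma^2\varepsilon_r^{-2}\log(4Kdr^2/\delta)$.
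> 2. If more than $k$ arms are active, run a pilot round of length $\lceil\gamma t_r\rceil$. Otherwise run a direct round of length $\lceil t_r\rceil$.
> 3. Freeze the active arms with $\widehat\Delta_i\ge3\varepsilon_r/2$.

**Theorem 2.** *Assume $\Delta_{(k+1)}\le1$. Let $r_i=\lceil\log_2(3/\Delta_{(i)})\rceil$ and $\ell_i=\log(Kdr_i/\delta)$. With probability at least $1-\delta$, Algorithm 2 returns $S(\Theta)$ within $r_1$ rounds, and*
$$\tau\le nr_1+O\Big(\sum_{i\le k}\frac{\sigma^2\ell_i}{\Delta_{(i)}^2}+\frac{\sigma^2g\,\ell_{k+1}}{\Delta_{(k+1)}^2}\Big).$$

By (1), the complexity term $\sum_{i\le k}\Delta_{(i)}^{-2}+g\Delta_{(k+1)}^{-2}$ is at most $(1+6h^2/(s+1)^2)H_{1,\rm lin}$. The quadratic loss is necessary in both settings.

**Theorem 3.** *Let $d\ge1$, $2s+2\le h$ and $0<\Delta\le h^{-1/2}$. There are $h+2s+2$ feature vectors and a class $\mathcal W$ of Gaussian instances, all with $H_{2,\rm lin}\le H_{1,\rm lin}\le3(s+1)/\Delta^2$, such that the following holds for every algorithm using at most $h+s$ arms.*

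1. *With budget $T$, its error probability on some instance of $\mathcal W$ is at least*
$$h^{-(4s+10)}\exp\Big(-\frac{64(s+1)\Delta^2T}{\sigma^2h^2}\Big).$$
2. *If it is $\delta$-correct with $\delta\le h^{-(8s+20)}$, then on some instance of $\mathcal W$, with probability at least $h^{-(2s+4)}>\delta$,*
$$\tau>\frac{\sigma^2h^2}{256(s+1)\Delta^2}\log\frac1\delta.$$

For example, take $s=0$. On instances with only two hard arms, a learner limited to $h$ arms then needs order $h^2$ times more samples than $H_{1,\rm lin}$ suggests.

### 3.4 The exact asymptotic price

In the rest of this section the noise is Gaussian, $n\ge h$ is arbitrary and $L=\log(1/\delta)\ge1$. The *price* of a family of $\delta$-correct algorithms on an instance is the limit of $\mathbb E[\tau]/(T^\star L)$ as $\delta\to0$. Upper bounds on it refer to the limit superior and lower bounds to the limit inferior.

> **Algorithm 3.** Input: a pilot $B$ of size $b\le n$.
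> 1. Pull each element of $B$ exactly $\lceil\sqrt L\rceil$ times and compute the least squares estimate $\widetilde\Theta$.
> 2. Choose $v$ to maximize $\rho(V^v,\widetilde\Theta)$ over the set $\mathcal D$ of designs for which $B\cup\operatorname{supp}v$ has at most $n$ distinct arms. Put $\bar v=v+L^{-1/2}\sum_{i\in B}e_i$.
> 3. For $t=1,2,\dots$, bring the number of fresh samples of each arm $i$ to $\lceil t\bar v_i\rceil$. Let $V_t$ and $\widehat\Theta_t$ be their design matrix and least squares estimate. Return $S(\widehat\Theta_t)$ once
> $$\rho(V_t,\widehat\Theta_t)>\sigma(\sqrt{2L}+\beta_t),\qquad\beta_t=\sqrt{hd}+\sqrt{2\log(2t^2)}.$$

**Theorem 4.** *With the pilot of Proposition 1, Algorithm 3 is $\delta$-correct, uses at most $n$ arms, and has price at most $\kappa(h,n)$ on every instance.*

**Theorem 5.** *Fix $d\ge1$ and $\varepsilon>0$. Let $h\to\infty$ with $n=O(h)$ and $(n-h)/h^{2/3}\to\infty$. For all large $h$ there is an instance on which every family of $\delta$-correct algorithms using at most $n$ arms has price at least $(1-\varepsilon)\kappa(h,n)$.*

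In high dimension, $4h$ arms thus cost a worst-case factor $4$. For $h^{2/3}\ll s\ll h$, the factor is $(4+o(1))h^2/s^2$.

### 3.5 The role of the number of objectives

For $n\gg h$, the price above is about $1+2\sqrt{h/n}$. The instance behind Theorem 5 has exponentially many arms. With fewer arms, the answer depends on $d$.

**Theorem 6.** *There is a universal constant $C$ for which the following holds.*

1. *If $d\le3$, $\varepsilon\in(0,1)$ and $n\ge Ch\log(K)/\varepsilon$, then Algorithm 3 with a pilot of size $h$ has price at most $1+\varepsilon$ on every instance.*
2. *If $d\ge4$, $h$ is even and $h\le n\le h^2/2048$, there is an instance with $K\le h^2$ on which every family of $\delta$-correct algorithms using at most $n$ arms has price at least $1+\frac1{16}\sqrt{h/n}$.*

| Algorithm | Distinct arms | Fixed-confidence complexity |
|---|---|---|
| GEGE | not controlled | $O(\sigma^2H_{1,\rm lin})$ |
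| Algorithm 2 | $h+s\le 2h$ | $O\big(\sigma^2H_{1,\rm lin}\,h^2/(s+1)^2\big)$ |
| Algorithm 3 | $n$ | $\kappa(h,n)\,T^\star$ |
| Algorithm 3, $d\le3$ | $O(h\log(K)/\varepsilon)$ | $(1+\varepsilon)\,T^\star$ |

*Table 1: Coefficient of $\log(1/\delta)$, with high probability in the first two rows and in expectation in the last two.*

## 4 UNIFIED ANALYSIS OF THE ELIMINATION ALGORITHMS

The analysis of GEGE must ensure that a dominated arm never outlives its dominator. Keeping frozen estimates avoids this, because the gaps are stable under errors proportional to themselves.

**Proposition 2.** *Let $\varepsilon\ge0$ and $a_i=\Delta_i\vee\varepsilon$. If $\|\widehat\mu_i-\mu_i\|_\infty\le a_i/8$ for all $i$, then $|\widehat\Delta_i-\Delta_i|\le a_i/2$ for all $i$. If moreover $\varepsilon=0$, the estimates have Pareto set $S(\Theta)$.*

For Algorithm 1, put $\varepsilon_r=\Delta_{(n_{r+1}+1)}/3$. For either algorithm, let $\mathcal E$ be the event that in each round $r$ every active arm is estimated within $\varepsilon_r/8$.

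We claim that on $\mathcal E$ every frozen arm has error at most $\Delta_i/8$. Suppose this holds before round $r$. Proposition 2 then applies after the round with $\varepsilon=\varepsilon_r$, and gives
$$\Delta_i\ge3\varepsilon_r\ \Longrightarrow\ \widehat\Delta_i\ge\tfrac32\varepsilon_r\ \Longrightarrow\ \Delta_i\ge\varepsilon_r.\tag{2}$$

An arm $i$ frozen in round $r$ has $\widehat\Delta_i\ge3\varepsilon_r/2$. In Algorithm 2 this is the freezing rule. In Algorithm 1, some arm $j$ among $i$ and the $n_{r+1}$ survivors has $\Delta_j\ge3\varepsilon_r$, and $\widehat\Delta_i\ge\widehat\Delta_j$.

By (2), $\Delta_i\ge\varepsilon_r$, which proves the claim. When all arms are frozen, Proposition 2 with $\varepsilon=0$ shows that the output is correct. Appendix C bounds $\mathbb P(\mathcal E^{\mathsf c})$ and counts the samples.

## 5 CONCLUSION AND FINAL REMARKS

Although $h$ gaps govern linear PSI, trying only $h$ arms can cost a factor of order $h^2$. Trying $2h$ arms costs a constant, and the Marchenko–Pastur edge $(1-\sqrt{h/n})^2$ describes the worst-case efficiency.

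Several points remain open. Theorem 3 concerns large budgets or small $\delta$, since it exploits a rare unlucky choice of arms. In expectation, we prove sharpness only for $s\gg h^{2/3}$. At $s=0$, the question is related to the gap between $h$ and $h^2$ raised by Lau et al. (2024). We have not determined the best dependence on $K$ in Theorem 6, and we make no claim about the running time of Algorithm 3.

## A OUTLINE

Appendices B and C complete the analysis of the elimination algorithms. Appendix D proves the results on designs and Theorem 4. Appendix E proves Theorems 3 and 5, and Appendix F proves Theorem 6. Throughout, $S=S(\Theta)$.

## B PROOF OF PROPOSITION 2

For all $i\ne j$,
$$\Delta_j\le\mathrm M(i,j)_++(\Delta_i^\star)_+.\tag{3}$$
For $j\in S$ this follows from the definition of $\delta_j^\star$. For $j\notin S$, choose $l$ with $\mathrm m(j,l)=\Delta_j$ and note that $\mathrm m(i,j)+\Delta_j\le\mathrm m(i,l)\le(\Delta_i^\star)_+$.

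By (3), $a_j\le\mathrm M(i,j)_++a_i$. Therefore
$$|\widehat{\mathrm m}(i,j)-\mathrm m(i,j)|\le(a_i+a_j)/8\le\mathrm M(i,j)_+/8+a_i/4.$$
Hence $\widehat{\mathrm m}(i,j)\le\mathrm m(i,j)_++a_i/4$ for every $j$, and $\widehat{\mathrm m}(i,j)\ge\mathrm m(i,j)-a_i/4$ whenever $\mathrm m(i,j)\ge0$. Maximizing over $j$ gives
$$|(\widehat\Delta_i^\star)_+-(\Delta_i^\star)_+|\le a_i/4\ \text{ for all }i,\qquad|\widehat\Delta_i^\star-\Delta_i|\le a_i/4\ \text{ for }i\notin S.$$

Now let $i\in S$. Its gap is the minimum of terms $u$ of the form $\mathrm M(i,j)$ or $\mathrm M(j,i)_++(\Delta_j^\star)_+$. Each such term is also at least $\Delta_j$: the first by (3), the second by the definition of $\Delta_j$. Thus $a_i,a_j\le u\vee\varepsilon$, and
$$|\widehat u-u|\le(a_i+a_j)/8+a_j/4\le(u\vee\varepsilon)/2.$$
Both maps $u\mapsto u\pm(u\vee\varepsilon)/2$ are increasing, so $|\widehat\delta_i^\star-\Delta_i|\le a_i/2$.

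For every arm, then, the relevant one of $\widehat\Delta_i^\star$ and $\widehat\delta_i^\star$ is within $a_i/2$ of $\Delta_i$. Their sum is nonpositive, so the other is at most $a_i/2-\Delta_i$. This proves the first claim. If $\varepsilon=0$, the relevant quantity is positive, so the arm is classified correctly. ∎

## C UPPER BOUNDS FOR THE ELIMINATION ALGORITHMS

**Proof of Theorem 1.** By the assumption on $T$, the round lengths are at least $T/(4b)$ and $T/(4Rn_r)$. The accuracy required in round $r$ is $\Delta_{(i)}/24$, where $i=n_{r+1}+1$. Round $0$ therefore violates $\mathcal E$ with probability at most
$$2dK\exp\big(-T\Delta_{(k+1)}^2/(4608\sigma^2g)\big).$$
Given the past, round $r\ge1$ violates it with probability at most
$$2dn_r\exp\big(-T\Delta_{(i)}^2/(4608\sigma^2Rn_r)\big).$$
Here $i\le k$ and $n_r\le2i$. Summing over the rounds and using $\sum_{r\ge1}n_r\le2K$ gives the result. ∎

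**Proof of Theorem 2.** Round $r$ violates $\mathcal E$ with probability at most $\delta/(2r^2)$, so $\mathbb P(\mathcal E)\ge1-\delta$.

On $\mathcal E$, by (2), every arm with gap at least $\Delta_{(i)}$ is frozen by round $r_i$, for $i\le k+1$. Pilot rounds thus end by round $r_{k+1}$. Among the at most $k$ arms pulled directly, the $i$-th hardest is frozen by round $r_i$. Hence
$$\tau\le\sum_{r\le r_{k+1}}(gt_r+b)+\sum_{i\le k}\sum_{r\le r_i}(t_r+1).$$
Finally, $\sum_{r\le r_i}t_r=O(\sigma^2\ell_i/\Delta_{(i)}^2)$. ∎

## D SPARSE DESIGNS AND THE ASYMPTOTIC UPPER BOUND

**Proof of Lemma 1.** We recall the argument. Let $p_{ij}=x_i^\top V_B^{-1}x_j$. Replacing $j\in B$ by $i$ multiplies the determinant by $(1+p_{ii})(1-p_{jj})+p_{ij}^2\le1$. Summing over $j\in B$ gives $(1+p_{ii})(b-h)+p_{ii}\le b$. ∎

**Proof of Proposition 1.** We use the lower barrier of Batson et al. (2012), started from a fixed base in the spirit of Kolla et al. (2010). Let $W=V^w$, let $\Phi(A)=\operatorname{tr}(WA^{-1})$, and fix $\phi\in(0,1)$.

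*One step.* Suppose $A\succ0$ and $\Phi(A)\le\phi$. We show that, for some arm $i$, the matrix $A-W+x_ix_i^\top/(1-\phi)$ has the same two properties.

Let $\lambda_j$ be the eigenvalues of $WA^{-1}$. They are nonnegative with sum less than one, so $A'=A-W\succ0$. The eigenvalues of $WA'^{-1}$ are $\lambda_j'=\lambda_j/(1-\lambda_j)$. Put
$$P=\Phi(A')-\Phi(A)=\sum_j\lambda_j\lambda_j',\qquad Q=\sum_j\lambda_j'^2.$$
By Cauchy–Schwarz, $P^2\le\sum_j\lambda_j\lambda_j'^2=Q-P$. Consequently
$$Q\ge P(1+P)\ge P\big(1-\phi+\Phi(A')\big).$$
The outer terms are the $w$-averages of the two sides of
$$x_i^\top A'^{-1}WA'^{-1}x_i\ \ge\ P\,(1-\phi+x_i^\top A'^{-1}x_i),$$
so some arm $i$ satisfies this inequality. By the Sherman–Morrison formula, adding $x_ix_i^\top/(1-\phi)$ to $A'$ lowers $\Phi$ by at least $P$, as required.

*Iteration.* Write $N=n+1$ and $b=\lfloor\sqrt{hN}\rfloor\in[h,n]$. By Lemma 1, $A_0=(\gamma/\phi)V_B$ satisfies $\Phi(A_0)\le\phi$, whatever $w$ is. Perform $n-b$ steps. The final matrix has $\Phi<1$ and hence dominates $W$. This means
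$$\frac\gamma\phi V_B+\frac1{1-\phi}\sum_{t=1}^{n-b}x_{i_t}x_{i_t}^\top\succeq(N-b)W.$$
The total weight on the left is at most $b\gamma/\phi+(N-b)/(1-\phi)$. For the best $\phi$ this equals $(\sqrt{b\gamma}+\sqrt{N-b})^2$. Normalizing gives a design $v$ with $V^v\succeq W/(1+\sqrt\xi)^2$, where
$$\xi=\frac{bh}{(b-h+1)(N-b)}\le\frac{h\sqrt{hN}}{(\sqrt{hN}-h)(N-\sqrt{hN})}=\frac h{(\sqrt N-\sqrt h)^2}.$$
Thus $(1+\sqrt\xi)^2\le\kappa(h,n)$. ∎

Theorem 4 follows from Proposition 1 and the next lemma.

**Lemma 2.** *For any pilot, Algorithm 3 is $\delta$-correct, uses at most $n$ arms, and satisfies $\limsup_{\delta\to0}\mathbb E[\tau]/L\le2\sigma^2/\rho_{\mathcal D}^2$, where $\rho_{\mathcal D}=\max_{v\in\mathcal D}\rho(V^v,\Theta)$.*

*Proof.* The maxima exist because $\mathcal D$ is compact and $\rho^2$ is an infimum of linear functions of $v$. The bound on the number of arms holds by construction.

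Take $\sigma=1$ and condition on Step 1. Then $Z_t=\|\widehat\Theta_t-\Theta\|_{V_t}$ is the norm of a standard Gaussian vector in $\mathbb R^{hd}$, so
$$\mathbb P(Z_t>\beta_t+x)\le e^{-x^2/2}/(2t^2)\qquad(x\ge0).$$
A wrong answer at step $t$ implies $Z_t>\beta_t+\sqrt{2L}$. Summing over $t$ proves correctness.

Let $r=\rho(V^{\bar v},\Theta)$. Then $cL^{-1/4}\le r\le c'$ for positive constants independent of $\delta$ and $v$. Suppose that $Z_t\le\beta_t$ and
$$r\sqrt t>\sqrt{2L}+2\beta_t.\tag{4}$$
Since $V_t\succeq tV^{\bar v}$, we get $S(\widehat\Theta_t)=S$ and $\rho(V_t,\widehat\Theta_t)\ge r\sqrt t-\beta_t$. The algorithm has therefore stopped by step $t$.

Fix $\eta>0$ and put $t_0=2(1+\eta)^2L/r^2$. For $t\ge t_0$ we have both $r\sqrt t\ge(1+\eta)\sqrt{2L}$ and $r\sqrt t\ge(c^2t)^{1/3}$. Since $\beta_t=O(\sqrt{\log t})$, inequality (4) holds for all $t\ge t_0$ once $L$ is large, uniformly in $v$. The expected number of steps is then at most $t_0+2$, and
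$$\mathbb E[\tau]\le(1+bL^{-1/2})(\mathbb E[t_0]+2)+n+b\lceil\sqrt L\rceil.$$

For small fixed $\xi>0$, with probability $1-e^{-\Omega(\sqrt L)}$ we have $\max_i\|(\widetilde\Theta-\Theta)^\top x_i\|_2\le\xi$, and hence $S(\widetilde\Theta)=S$. On this event $|\rho(V^w,\widetilde\Theta)-\rho(V^w,\Theta)|\le\xi$ for every design $w$, so $r\ge\rho_{\mathcal D}-2\xi$. Off this event, $r^{-2}\le\sqrt L/c^2$. Let $L\to\infty$, and then $\xi,\eta\to0$. ∎

## E LOWER BOUNDS

### E.1 Change of measure

We use a standard Rényi divergence bound.

**Lemma 3.** *Assume Gaussian noise, and let $N$ be the vector of pull counts. Let $E\subseteq\{\tau\le T\}$ be an event determined by the run, on which $J:=\|\Lambda-\Theta\|_{V^N}^2/(2\sigma^2)\le I$. Then*
$$\sqrt{\log(1/\mathbb P_\Lambda(E))}\le\sqrt I+\sqrt{\log(1/\mathbb P_\Theta(E))}.$$

*Proof.* Stop the run after at most $T$ pulls. The likelihood ratio of $\Lambda$ to $\Theta$ is $\mathcal L=e^{Z-J}$, where $\mathbb E_\Theta e^{\lambda Z-\lambda^2J}=1$ for every real $\lambda$. For $\lambda>0$ this gives $\mathbb E_\Theta[\mathbb 1_E\mathcal L^{-\lambda}]\le e^{\lambda(1+\lambda)I}$. Hölder's inequality yields $\mathbb P_\Theta(E)\le\mathbb P_\Lambda(E)^{\lambda/(1+\lambda)}e^{\lambda I}$. Optimize over $\lambda$. ∎

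The expected allocation of a randomized algorithm need not be sparse. We therefore work with realized allocations.

**Lemma 4.** *Let $\rho_n$ be the supremum of $\rho(V^w,\Theta)$ over designs supported on at most $n$ arms. Every family of $\delta$-correct algorithms using at most $n$ arms has price at least $\sup_w\rho(V^w,\Theta)^2/\rho_n^2$.*

*Proof.* Fix $r>\rho_n$ and $\eta\in(0,1)$, and let $T=2\sigma^2(1-\eta)^2L/r^2$. For each possible count vector $N$ of total at most $T$, some alternative has $\|\Lambda-\Theta\|^2_{V^N}\le Tr^2$. The event of returning $S$ with counts $N$ has $\mathbb P_\Lambda$-probability at most $\delta$. By Lemma 3, its $\mathbb P_\Theta$-probability is at most $e^{-\eta^2L}$. Therefore
$$\mathbb P_\Theta(\tau\le T)\le\delta+(T+1)^Ke^{-\eta^2L}\to0.$$
Let $\eta\to0$ and $r\to\rho_n$. ∎

### E.2 Proof of Theorem 3

*Instances.* Let $p=2s+2$. Split the $h$ coordinates into $p$ groups of sizes $h_l\ge h/(2p)$. Block $l$ consists of the $h_l$ basis vectors of group $l$ and the negative of their sum. An assignment of means is linear in these features exactly when it sums to zero on each block.

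Let $\mathcal W$ consist of the instances whose gaps are all at least $\Delta$, with at most $p$ of them below $1$. On this class, $H_{1,\rm lin}\le p/\Delta^2+h\le3(s+1)/\Delta^2$.

Given a choice $J=(j_1,\dots,j_p)$ of one *high* arm per block, define $\Theta_J\in\mathcal W$ as follows. Put $\mu_{j_1}=(1+\Delta)\mathbf 1$ and $\mu_{j_l}=\mathbf 1$ for $l\ge2$. The other arms of block $l$, called *low*, have mean $-\mu_{j_l}/h_l$. There are $h$ low arms, and the Pareto set is $\{j_1\}$.

*The high arms may be tried last.* Let $F$ be the event that no high arm is pulled before all the low arms of its block. We claim that $\mathbb P_{\Theta_J}(F)\ge h^{-p}$ for some $J$.

Run the algorithm against a responder that treats the first $h_l$ distinct arms pulled in block $l$ as low and the remaining one as high. Let $J^*$ list the remaining arms, taking the smallest index when several remain in a block. Some value $J$ of $J^*$ has probability at least $\prod_l(h_l+1)^{-1}\ge h^{-p}$. On $\{J^*=J\}$, the run coincides with the run under $\Theta_J$ with the same randomness, and $F$ holds. This proves the claim.

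*Alternatives.* On $F\cap\{\tau\le T\}$, one of three cases occurs.

1. A low arm of block $1$ is never pulled. Then neither is $j_1$. Exchange their means.
2. A low arm $i$ of a block $l\ge2$ is never pulled. Then neither is $j_l$. In the first objective, raise $j_l$ by $2\Delta$ and lower $i$ by $2\Delta$.
3. All $h$ low arms are pulled. Then at most $s$ high arms are pulled, so at least $s+1$ blocks $l\ge2$ have an unpulled high arm. One of these blocks receives at most $T/(s+1)$ pulls. In the first objective, raise its high arm by $2\Delta$ and lower each of its low arms by $2\Delta/h_l$.

Each modification creates a new Pareto arm. It also stays in $\mathcal W$, since the $p$ high arms keep gaps at least $\Delta$ and the low arms keep gaps at least $1$. The information in Lemma 3 is zero in the first two cases. In the third it is at most
$$\frac T{s+1}\cdot\frac{2\Delta^2}{\sigma^2h_l^2}\le I:=\frac{32(s+1)\Delta^2T}{\sigma^2h^2}.$$
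There are at most $2h$ modifications in total.

*Conclusion.* Suppose that under $\Theta_J$ the algorithm answers correctly within $T$ pulls with probability at least $1-h^{-p}/2$. Then there are one modification $\Lambda$ and an event $E$ on which $\Lambda$ applies and the output is $\{j_1\}$, with $\mathbb P_{\Theta_J}(E)\ge h^{-p}/(4h)\ge h^{-p-3}$. By Lemma 3, the error probability under $\Lambda$ is at least
$$h^{-2p-6}e^{-2I}=h^{-(4s+10)}e^{-2I}.\tag{5}$$
If the supposition fails for a fixed-budget algorithm, its error under $\Theta_J$ already exceeds (5). This proves part 1.

For part 2, let $T$ be the stated threshold. If $\mathbb P_{\Theta_J}(\tau>T)<h^{-(2s+4)}$, the supposition holds. Then (5) gives $\delta\ge\delta^{1/2}\delta^{1/4}$, a contradiction. ∎

### E.3 Vectors with no good sparse design

**Lemma 5.** *Fix $\eta\in(0,1/10]$. Let $q\to\infty$ with $n=O(q)$ and $(n-q)/q^{2/3}\to\infty$. For large $q$ there are $g_1,\dots,g_N\in\mathbb R^q$ with $N^{-1}\sum_ig_ig_i^\top\succeq(1-4\eta)I$ such that*
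$$\lambda_{\min}\Big(\sum_iw_ig_ig_i^\top\Big)\le\lambda^*:=(1+6\eta)^2\big(1-\sqrt{q/n}\big)^2$$
*for every $w\ge0$ with $\|w\|_1\le1$ and at most $n$ nonzero entries.*

*Proof.* Take $N=n+\lceil q/\eta^2\rceil$ independent standard Gaussian vectors. Their smallest singular value is below $\sqrt N-\sqrt q-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). The first property therefore holds with probability tending to one.

Put
$$\beta=\sqrt n-\sqrt q,\qquad\ell=1+\lceil5\sqrt q/(\eta\beta)\rceil,\qquad r=\lfloor\eta q/\ell\rfloor.$$
Then $\beta/q^{1/6}\to\infty$ and $r\asymp\beta\sqrt q$, so $r\beta^2/q\to\infty$. Let $F(A)$ be the sum of the $r$ smallest eigenvalues of $A$. By Ky Fan's principle, it is the minimum of $\operatorname{tr}(Q^\top AQ)$ over matrices $Q$ with $r$ orthonormal columns. Finally, let $G$ be a standard Gaussian $n'\times q'$ matrix, where $n'=n-\lfloor\eta q\rfloor$ and $q'=q-\lfloor\eta q\rfloor$.

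*Step 1: equal weights.* The singular values of $G$ are distributed as those of a $q'\times q'$ bidiagonal matrix $D$ with independent entries $D_{jj}\sim\chi_{n'-j+1}$ and $D_{j,j+1}\sim\chi_{q'-j}$ (Dumitriu and Edelman, 2002).

For $a=0,\ell,\dots,(r-1)\ell$, define $f_j=\sqrt{2/\ell}\,\sin(\pi(j-a)/\ell)$ for $a\le j\le a+\ell$, and $f_j=0$ elsewhere. Put $u_j=(-1)^jf_j$. These $r$ vectors $u$ are orthonormal and supported on $j\le\eta q$, and $\sum_j(f_j-f_{j+1})^2\le25/\ell^2$.

Since $\mathbb E(\chi_m-\sqrt m)^2\le2$, the triangle inequality gives, for large $q$,
$$(\mathbb E\|Du\|^2)^{1/2}\le2\sqrt2+\max_{j\le\eta q}\big(\sqrt{n'-j+1}-\sqrt{q'-j}\big)+\frac{5\sqrt q}\ell\le(1+3\eta)\beta.$$
Indeed, the middle term is at most $(1+o(1))\beta/\sqrt{1-2\eta}$ and the last is at most $\eta\beta$. Hence $\mathbb EF(G^\top G)\le r(1+3\eta)^2\beta^2$.

*Step 2: fixed weights.* Fix weights on $n$ indices, with total at most $1+\eta$. Condition on the $\lfloor\eta q\rfloor$ vectors of largest weight, and restrict the quadratic form to their orthogonal complement. The restriction is distributed as $A_w=G^\top\operatorname{diag}(w)G$, where $w$ now lists the remaining weights. Each of these is at most $2/(\eta q)$. The smallest eigenvalue of the original form is at most $F(A_w)/r$.

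The map $w\mapsto\mathbb EF(A_w)$ is concave and invariant under permutations. For a given total it is therefore largest at equal weights, so
$$\mathbb EF(A_w)\le\frac{1+\eta}{n'}\,\mathbb EF(G^\top G)\le\frac{1+\eta}{1-\eta}(1+3\eta)^2\,\frac{r\beta^2}n.$$
Moreover, $\sqrt{F(A_w)}=\min_Q\|\operatorname{diag}(w)^{1/2}GQ\|_{\rm F}$ is a $\sqrt{2/(\eta q)}$-Lipschitz function of $G$. By Gaussian concentration, it exceeds its mean by $\eta\beta\sqrt{r/n}$ with probability at most $\exp(-\eta^3r\beta^2q/(4n))$. Outside this event, $F(A_w)/r\le\lambda^*$.

*Step 3: all weights.* Round the entries of $w$ up to multiples of $\eta/n$. This preserves the support, keeps the total at most $1+\eta$, and cannot decrease $\lambda_{\min}$. There are at most $2^{N+2n/\eta}=e^{O(q)}$ rounded vectors. Since $r\beta^2/q\to\infty$, a union bound completes the proof. ∎

### E.4 Proof of Theorem 5

Apply Lemma 5 with $q=h-1$. Let $Z$ be a finite set of unit vectors such that every unit $u\in\mathbb R^q$ has $u^\top z>1-\eta$ for some $z\in Z$. For small $\zeta>0$, take the following arms in $\mathbb R\times\mathbb R^q$:
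$$(1,0),\qquad(0,g_i)\quad(i\le N),\qquad(1-\zeta^2,\zeta z)\quad(z\in Z).$$
Let every column of $\Theta$ be $(1,0)$. The first arm then strictly dominates all the others.

*An unrestricted design.* Give weight $\zeta$ to the first arm and spread the rest uniformly over the arms $(0,g_i)$. Any alternative has a column $(1+\alpha,u)$ under which another arm matches or exceeds the first. Its squared distance from $\Theta$ is at least
$$\zeta\alpha^2+(1-\zeta)(1-4\eta)\|u\|^2.$$
If $|\alpha|>\zeta^{1/4}$, this exceeds $\zeta^{3/2}$. Otherwise, matching the first arm requires $\|u\|\ge\zeta(1-\zeta^{1/4})$ when $\zeta$ is small. Thus, as $\zeta\to0$,
$$\sup_w\rho(V^w,\Theta)^2\ge(1-4\eta-o(1))\zeta^2.$$

*Sparse designs.* If $w$ is supported on at most $n$ arms, Lemma 5 gives a unit vector $u$ with $\sum_iw_i(g_i^\top u)^2\le\lambda^*$. Replace the first column of $\Theta$ by $(1,\zeta u/(1-\eta))$. An arm indexed by $Z$ now beats the first arm in this objective, so the result is an alternative. Hence
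$$\rho_n^2\le\zeta^2(\lambda^*+\zeta^2)/(1-\eta)^2.$$

Take $\zeta$ small and apply Lemma 4. Since $(1-\sqrt{(h-1)/n})^{-2}=(1+o(1))\kappa(h,n)$, a small enough $\eta$ proves the theorem. ∎

## F THE NUMBER OF OBJECTIVES

With up to three objectives, a design only needs to preserve polynomially many variances. With four, it may need to preserve all the cuts of a signed graph. The resulting rates $1/\varepsilon$ and $1/\varepsilon^2$ parallel the distinction between "for each" and "for all" graph sketches of Andoni et al. (2016).

### F.1 Up to three objectives

**Lemma 6.** *Let $d\le3$ and $W\succ0$. There is a set $\mathcal Y$ of $K^{O(1)}$ vectors with the following property. If $V\succ0$ and $\|y\|_{V^{-1}}\le\|y\|_{W^{-1}}$ for all $y\in\mathcal Y$, then $\rho(V,\Theta)\ge\rho(W,\Theta)$.*

*Proof.* Write $\rho=\rho(W,\Theta)$. For $r\in\mathbb R_+^d$ with $\|r\|_2<\rho$, define relations on $S$ by
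$$j>_cl\iff\mu_j(c)-\mu_l(c)>r_c\|x_j-x_l\|_{W^{-1}}.$$
These are strict partial orders, by the triangle inequality. If $d<3$, let the missing orders be empty. As $r$ varies, at most $K^6$ triples of orders occur. Each triple satisfies
$$\text{for all distinct }j,l\in S,\text{ there is }c\text{ with }j>_cl.\tag{6}$$
Otherwise, moving each column by slightly more than $r_c$ in $W$-norm, in the direction $W^{-1}(x_l-x_j)$, would make $l$ dominate $j$ at distance less than $\rho$.

*Counting covers.* Call $(L_1,L_2,L_3)$ a *cover* if each $L_c$ is downward closed for $>_c$ and their union is $S$. Consider an inclusion-minimal cover with $L_1\ne\emptyset$, and let $X$ be the set of $>_1$-maximal elements of $L_1$. By minimality, $X$ is disjoint from $L_2\cup L_3$.

Two elements of $X$ are incomparable for $>_1$. Applying (6) to both orderings of the pair shows that they are comparable for both $>_2$ and $>_3$. So $X$ has a least element $a$ for $>_2$ and a least element $a'$ for $>_3$.

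The set $X'=\{j\in S:j\ge_2a,\ j\ge_3a'\}$ contains $X$ and avoids $L_2\cup L_3$. Hence $X\subseteq X'\subseteq L_1$, and $L_1$ is the downward closure of $X'$. It is thus determined by the orders and the pair $(a,a')$. The same holds for $L_2$ and $L_3$. The family $\mathcal F$ of all sets occurring in minimal covers therefore has size $O(K^8)$.

*The set $\mathcal Y$.* Include all differences $x_j-x_l$. For each arm $i$, objective $c$ and $L\in\mathcal F$, let $\pi$ be the projection of $\theta_c$, in $W$-norm, on the cone
$$P(i,L)=\{\lambda:\lambda^\top x_j\le\lambda^\top x_i\text{ for all }j\in L\},$$
and include $y=W(\theta_c-\pi)$. For $\lambda\in P(i,L)$, the projection inequality and the hypothesis on $V$ give
$$\|\theta_c-\pi\|_W^2\le y^\top(\theta_c-\lambda)\le\|\theta_c-\pi\|_W\,\|\theta_c-\lambda\|_V.\tag{7}$$

*Conclusion.* Suppose an alternative has columns $\lambda_c$ such that $r_c:=\|\lambda_c-\theta_c\|_V$ satisfies $\|r\|_2<\rho$. Then $j>_cl$ implies $\lambda_c^\top x_j>\lambda_c^\top x_l$. By (6), the arms of $S$ remain pairwise incomparable. Since the Pareto set has changed, some $i\notin S$ is strictly dominated by no arm of $S$.

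The sets $\{j\in S:\lambda_c^\top x_j\le\lambda_c^\top x_i\}$ thus form a cover, with empty sets for the missing objectives. Shrink it to a minimal cover $(L_c)$, and let $\pi_c$ be the projection of $\theta_c$ on $P(i,L_c)$. By (7), the matrix $\Pi$ with columns $\pi_c$ satisfies $\|\Pi-\Theta\|_W<\rho$. Under $\Pi$, no arm of $S$ strictly dominates $i$.

Now subtract a small positive multiple of $\sum_c\pi_c$ from every column. An arm of $S$ that dominated $i$ with a tie now loses in the tied objective, and no new domination of $i$ appears. So no arm of $S$ dominates $i$. We have found an alternative at $W$-distance less than $\rho$, a contradiction. ∎

The next lemma combines a coarse spectral approximation with accurate quadratic forms, as Chu et al. (2018) do for graphs. Appending basis vectors in the Gram–Schmidt walk follows Harshaw et al. (2024).

**Lemma 7.** *Let $w$ be a design with $W=V^w\succ0$, let $\mathcal Y$ be a finite nonempty set of vectors, and let $\varepsilon\in(0,1)$. Put $\ell=\log(2h|\mathcal Y|)$. Some design $v$ supported on $O(h\ell/\varepsilon)$ arms satisfies $V^v\succ0$ and $\|y\|^2_{(V^v)^{-1}}\le(1+\varepsilon)\|y\|^2_{W^{-1}}$ for all $y\in\mathcal Y$.*

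*Proof.* We use three known facts, in which $\xi$ is a standard Gaussian vector.

- For vectors $b_j$ of norm at most one, there are random signs $\chi_j$ with $\mathbb E\exp\langle z,\sum_j\chi_jb_j\rangle\le e^{20\|z\|^2}$ for all $z$ (Bansal et al., 2018).
- For a centered $O(1)$-subgaussian vector $\chi$ and any bounded set $A$, $\mathbb E\sup_{a\in A}\langle a,\chi\rangle\le O(1)\,\mathbb E\sup_{a\in A}\langle a,\xi\rangle$. This is Talagrand's comparison inequality (Vershynin, 2018, Section 8.6).
- For symmetric $m\times m$ matrices, $\mathbb E\|\sum_j\xi_jP_j\|\le(2\|\sum_jP_j^2\|\log(2m))^{1/2}$ (Tropp, 2015, Theorem 4.1.1).

Normalize so that $W=I$ and each $y$ is a unit vector. The block-diagonal matrices $A_i=w_i\operatorname{diag}(x_ix_i^\top,1)$ sum to $I_{h+1}$. Extend each $y$ by a zero coordinate, and add $e_{h+1}$ to $\mathcal Y$ to keep track of the total weight.

*Halving.* Suppose that matrices $P_j\succeq0$ have trace at most $\alpha$ and satisfy $\sum_jP_j\preceq2I$. Apply the first fact to $b_j=(e_j,P_j/\alpha)/\sqrt2$, and put $E=\sum_j\chi_jP_j$. Each $y^\top Ey$ is $O(\alpha)$-subgaussian, and $\chi$ is $O(1)$-subgaussian. Also $\sum_jP_j^2\preceq2\alpha I$. The other two facts, Markov's inequality and a union bound give signs with
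$$\|E\|=O(\sqrt{\alpha\ell}),\qquad\max_{y\in\mathcal Y}|y^\top Ey|=O(\alpha\sqrt\ell).$$
Keep the smaller sign class and double its matrices. Their number is at least halved, the trace bound doubles, and the sum changes by $\pm E$.

*Iteration.* Let $\alpha^*=c\varepsilon/\ell$ for a small constant $c$, and choose $J$ with $\alpha_0=2^{-J}\alpha^*\le(h+1)/K$. Split each $A_i$ into $\lceil\operatorname{tr}(A_i)/\alpha_0\rceil$ equal pieces, which gives at most $2(h+1)/\alpha_0$ pieces. After $J$ halvings, at most $2(h+1)/\alpha^*$ remain.

The errors form geometric series. At every stage the accumulated error $E$ therefore has $\|E\|=O(\sqrt{c\varepsilon})\le1/2$, which keeps the sum below $2I$. It also has $|y^\top Ey|=O(c\varepsilon)$ for all $y\in\mathcal Y$.

The remaining pieces define weights $v$ with $\|v\|_1\le1+O(c\varepsilon)$ and $V^v=I+E'$, where $E'$ is the upper block of $E$. From $(I+E')^{-1}=I-E'+E'(I+E')^{-1}E'$ we get
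$$y^\top(V^v)^{-1}y\le1+|y^\top E'y|+2\|E'\|^2=1+O(c\varepsilon).$$
Normalize $v$ and take $c$ small. ∎

**Proof of Theorem 6, part 1.** Choose a design $w$ with $V^w\succ0$ whose value $\rho^2$ is optimal within a factor $1+\varepsilon/3$. Apply Lemma 7, with accuracy $\varepsilon/3$, to the set given by Lemma 6. Lemma 6 with $V=(1+\varepsilon/3)V^v$ shows that $v$ is optimal within a factor $(1+\varepsilon/3)^2\le1+\varepsilon$. The pilot and the support of $v$ together contain $O(h\log(K)/\varepsilon)$ arms, so $v\in\mathcal D$. Lemma 2 concludes. ∎

### F.2 Four or more objectives

**Proof of Theorem 6, part 2.** Write $h=q+2$ and $q=2p$. Let $H$ be a $p\times p$ corner of a Sylvester–Hadamard matrix of order less than $2p$, so that $\|H\|\le\sqrt{2p}$. For $j,l\le p$, put $g_{jl}=\sqrt p\,(e_j+H_{jl}e_{p+l})\in\mathbb R^q$. Then
$$p^{-2}\sum_{j,l}g_{jl}g_{jl}^\top\succeq\big(1-\sqrt{2/p}\big)I.\tag{8}$$

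*The instance.* Let $t=\sqrt{2q}$. All asymptotic notation below refers to $\zeta\to0$. An arm with feature $(f,z)\in\mathbb R^2\times\mathbb R^q$ has means $f_1$ and $f_2$ in the first two objectives. Its mean is $\zeta^2(f_1+f_2)/(q+1)$ in objectives 3 and 4, and $f_1+f_2$ in any further objective. The arms are:

| Arms | $f$ | $z$ |
|---|---|---|
| origin | $0$ | $0$ |
| front arms $(j,\pm)$, $j\le q$ | $(j\pm t\zeta^2,\ q+1-j\mp t\zeta^2)$ | $\pm\zeta e_j$ |
| probes, $j,l\le p$ | $-\zeta^{-2}(1,1)$ | $g_{jl}$ |
| two anchors | $-\zeta^{-3}e_1$ and $-\zeta^{-3}e_2$ | $0$ |

There are $p^2+4p+3\le h^2$ arms. For small $\zeta$, the front arms are pairwise incomparable and strictly dominate all the others.

*An unrestricted design.* Give weight $\zeta$ to each anchor and spread the rest uniformly over the probes. Let $V$ be the design matrix. Consider an alternative $\Theta+U$ with $\|U\|_V\le t\zeta$, and write the columns of $U$ as $(\alpha_c,u_c)$. The anchors force $\alpha_c=O(\zeta^{7/2})$. By (8), it follows that $u_c=O(\zeta)$ and
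$$\|U\|_V^2\ge\big(1-\sqrt{2/p}\big)\sum_c\|u_c\|^2-o(\zeta^2).$$

The means of the probes and anchors move by $o(1)$, so these arms remain strictly dominated by the front arms. The mean of $(j,\pm)$ moves by $\pm\zeta u_c(j)+o(\zeta^2)$ in objective $c$, so front arms with different $j$ remain incomparable. The Pareto set can therefore change in only two ways.

- Two arms $(j,+)$ and $(j,-)$ cease to be incomparable. This requires $|u_1(j)|\vee|u_2(j)|\ge(t-o(1))\zeta$.
- No front arm strictly dominates the origin. Then, for every $j$, one of $u_3(j),u_4(j)$ is at most $-(1-o(1))\zeta$ and the other is at least $(1-o(1))\zeta$.

In both cases $\sum_c\|u_c\|^2\ge(2q-o(1))\zeta^2$. Hence
$$\sup_w\rho(V^w,\Theta)^2\ge2q\zeta^2\big(1-\sqrt{2/p}-o(1)\big).\tag{9}$$

*Sparse designs.* Let $w$ be supported on at most $n$ arms, with weights $w_{jl}$ on the probes, and put $\Gamma=\sum_{j,l}w_{jl}g_{jl}g_{jl}^\top$. A perturbation with $\alpha_c=0$ and $u_c=O(\zeta)$ has squared norm $\sum_cu_c^\top\Gamma u_c+O(\zeta^4)$, uniformly in $w$.

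Suppose first that $\Gamma_{jj}=p\sum_lw_{jl}<1/2$ for some $j\le p$. Take $u_1=-(1+\zeta)t\zeta e_j$ and leave the other columns unchanged. Then $(j,-)$ dominates $(j,+)$, at squared distance at most $2q\zeta^2(1/2+o(1))$.

Otherwise, every row of $(w_{jl})$ has sum at least $1/(2p)$. If row $j$ has $n_j$ nonzero entries, the Cauchy–Schwarz and Jensen inequalities give
$$\sum_j\|w_{j\cdot}\|_2\ge\sum_j\frac1{2p\sqrt{n_j}}\ge\frac12\sqrt{p/n}.$$
Draw the signs $\chi_{p+1},\dots,\chi_{2p}$ uniformly at random. For $j\le p$, give $\chi_j$ the sign opposite to $\sum_lw_{jl}H_{jl}\chi_{p+l}$. By Khintchine's inequality, this sum has expected absolute value at least $\|w_{j\cdot}\|_2/2$. Some $\chi\in\{\pm1\}^q$ therefore satisfies
$$\chi^\top\Gamma\chi=q\sum_{j,l}w_{jl}(1+H_{jl}\chi_j\chi_{p+l})\le q\big(1-\tfrac14\sqrt{p/n}\big).$$
Take $u_3=-u_4=(1+\zeta)\zeta\chi$. Every front arm now has a negative mean in objective 3 or 4, so none dominates the origin. This is an alternative.

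Together, the two cases give
$$\rho_n^2\le2q\zeta^2\big(1-\tfrac14\sqrt{p/n}+o(1)\big).\tag{10}$$

Let $a=\sqrt{p/n}$. Since $p\ge h/4$ and $n\le h^2/2048\le p^2/128$, we have $\sqrt{2/p}\le a/8$. As $\zeta\to0$, the ratio of the bounds (9) and (10) tends to at least
$$\frac{1-a/8}{1-a/4}>1+\frac a8\ge1+\frac1{16}\sqrt{\frac hn}.$$
Fix a sufficiently small $\zeta$ and apply Lemma 4. ∎
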